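# On rounding the ϑ-function and fractional colourings with a loss that depends only on the maximum degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semidefinite programming colours a κ-colourable graph with $n$ vertices and maximum degree $\Delta$ using about $\Delta^{1-2/\kappa}\log n$ colours. This bound says nothing when $\Delta$ is fixed and $n$ grows. We remove the dependence on $n$. For each fixed $\kappa\ge3$ we give a randomized polynomial time algorithm that uses $O(\Delta^{1-2/\kappa}\log^{2+1/\kappa}\Delta)$ colours.

The algorithm rests on a sampling theorem. Any list of vertex labellings can be replaced by $O(\log^2\Delta)$ new ones, while the average score of a given neighbourhood test at each vertex drops by at most a fixed $\varepsilon$. The order $\log^2\Delta$ is best possible. We deduce that $\chi(G)=O(\chi_f(G)\log^2\Delta)$ for every graph with $\Delta\ge2$, and show that this ratio is sharp to within a factor $O(\log\log\Delta)$. For small fixed $\varepsilon$, the worst-case denominator needed for a fractional colouring within a factor $1+\varepsilon$ of optimal is $\Theta(\log^2\Delta)$.

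**Keywords:** Graph colouring, approximation algorithms, semidefinite programming, Lovász ϑ-function, fractional chromatic number, bounded degree

## 1 Introduction

A graph $G=(V,E)$ is *vector κ-colourable* if its vertices can be assigned unit vectors with inner product at most $-1/(\kappa-1)$ on every edge. This holds whenever $\vartheta(\bar G)\le\kappa$, and so whenever $\chi(G)\le\kappa$. Karger, Motwani and Sudan [13] coloured such graphs in polynomial time with $O(\Delta^{1-2/\kappa}\log^{1/2}\Delta\,\log n)$ colours. Halperin *et al.* [11] lowered the exponent of $\log\Delta$ to $1/\kappa$. Feige *et al.* [8] showed that the exponent $1-2/\kappa$ cannot be lowered for vector κ-colourable graphs. For recent bounds in terms of $n$ alone, see [6].

De Klerk, Pasechnik and Warners [5] derived the $\tilde O(\Delta^{1-2/\kappa})$ bound from their analysis of the MAX-$k$-CUT algorithm of Frieze and Jerrum [9]. On the MAX-$k$-CUT side, their conjecture on the worst-case correlation has since been proved [10], and their guarantee for $k=3$ is optimal under the Unique Games Conjecture [12]. Our subject is their colouring result, [5, Theorem 10.1].

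As in [13], the $\tilde O$ in that theorem hides a factor $\log n$. One rounding colours a constant fraction of the vertices, and it must be repeated with fresh colours until none are left. The Lovász Local Lemma does not apply, since all vertices use the same random vectors. The published bounds that we know to be free of $n$ use only local sparsity and give $\Delta^{1-o(1)}$ colours. They include Johansson's bounds (see [2]) and the recent $O_r(\Delta/\log\Delta)$ bound for $K_r$-free graphs [19].

The same logarithm occurs in Lovász's inequality $\chi(G)\le(1+\ln n)\chi_f(G)$ [14], where $\chi_f$ is the fractional chromatic number. One might expect that $\log n$ can be replaced by $\log\Delta$. We show that it can be replaced by $\log^2\Delta$, and by no smaller power of $\log\Delta$. Our results are as follows.

* For fixed $\kappa>2$, vector κ-colourable graphs can be coloured in randomized polynomial time with $O(\Delta^{1-2/\kappa}\log^{2+1/\kappa}\Delta)$ colours (Theorem 7.1). For 3-colourable graphs this is $O(\Delta^{1/3}\log^{7/3}\Delta)$.
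* Every graph satisfies $\chi=O(\chi_f\log^2\Delta)$, and has a fractional colouring within a factor $1+\varepsilon$ of optimal with denominator $O_\varepsilon(\log^2\Delta)$ (Theorem 6.1).
* There are graphs with $\chi_f=2+o(1)$ and $\chi=\Omega(\log^2\Delta/\log\log\Delta)$. For small fixed $\varepsilon$, the bound on the denominator and the underlying sampling theorem are optimal up to constant factors (Corollary 8.1).

Several ideas are borrowed. Repeated halving comes from discrepancy theory [15], as does the comparison of variables with constraints [4]. Pesenti and Vladu [20] combine such a count with a regularized maximum. Second-order conditions are used for low-rank semidefinite programs in [17]. The Ornstein–Uhlenbeck generator is used as in Stein's method [3]. The main new step, Lemma 4.1, carries out the count in the low eigenspace of a weighted Laplacian determined by the current solution.

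### Outline of this paper

Section 2 states the sampling theorem and the analytic result behind it. The analytic result is proved in Sections 3 and 4, and the sampling theorem in Section 5. Sections 6 and 7 contain the applications, and Section 8 the lower bounds. The running time is treated in the Appendix.

## 2 The colouring problem as a sampling problem

Throughout, $G=(V,E)$ has $n$ vertices and maximum degree at most $\Delta\ge2$. We write $\Gamma(v)$ for the closed neighbourhood of $v$ and put $\Lambda=\ln(\Delta+1)$. The letter $C$ denotes absolute constants, which may differ between occurrences.

A *labelling* is a map $\sigma$ from $V$ to some set. A *test at $v$* is a function $T_v(\sigma)\in[0,1]$ that depends only on the labels in $\Gamma(v)$. For example, the labels may be colours, and $T_v$ may indicate that no edge at $v$ is monochromatic.

**Theorem 2.1** *Let a test $T_v$ be given at each vertex, and let $0<\varepsilon<1$. For any labellings $\sigma_1,\dots,\sigma_M$ there are $N\le C\varepsilon^{-72}\Lambda^2$ labellings $\tau_1,\dots,\tau_N$ such that*

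$$\frac1N\sum_{j=1}^N T_v(\tau_j)\ \ge\ \frac1M\sum_{i=1}^M T_v(\sigma_i)-\varepsilon\qquad\text{for all }v\in V.$$

*They can be found in time polynomial in $n$, $M$ and $1/\varepsilon$, counting each evaluation of a test as one step.*

We have not tried to optimize the exponent of $\varepsilon$.

Each $\tau_j$ will follow different $\sigma_i$ in different parts of the graph. The seams between these parts must be placed so that *every* vertex avoids most of them. We place them where certain slowly varying real functions change sign.

Let $g$ denote a standard normal variable, and let

$$f(x)=\sqrt{1+x^2}-1 .$$

Note that $|f'|\le1$, $0\le f''\le1$ and $0\le f(x)\le xf'(x)\le|x|$.

**Theorem 2.2** *Let $N\ge\Lambda^2$ and $\eta=(\Lambda^2/N)^{1/6}$. For $v\in V$ and $j\le N$, let $\psi_{vj}\in C^3(\mathbb R)$ satisfy $\mathbb E\,\psi_{vj}(g)=0$ and have its first three derivatives bounded by $1$ in absolute value. Then there are real numbers $y_{vj}$ such that, for all $v\in V$,*

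$$\Big|\frac1N\sum_j\psi_{vj}(y_{vj})\Big|\le C\eta^{1/3},\qquad \frac1N\sum_j\max_{u\in\Gamma(v)}f(y_{uj}-y_{vj})\le C\eta. \tag{1}$$

## 3 A potential function

Fix the data of Theorem 2.2 and set

$$A=\Lambda/\eta,\qquad \omega=\eta/\sqrt N,\qquad \mu=\omega/n .$$

Since $\sqrt N=\Lambda/\eta^3$ and $\eta\le1\le\Lambda$, we have $A\ge\Lambda$, $\omega\le1$ and

$$\max\Big\{\frac AN,\ A\sqrt\omega,\ A^2\omega,\ A\omega\sqrt N,\ \frac{A^2}{N\omega}\Big\}\le\Lambda. \tag{2}$$

Let $P_t\psi(x)=\mathbb E\,\psi(e^{-t}x+\sqrt{1-e^{-2t}}\,g)$ be the Ornstein–Uhlenbeck semigroup. For $\psi=\psi_{vj}$ and $i=1,2,3$ one has

$$|(P_t\psi)^{(i)}|\le e^{-it},\qquad |P_t\psi(x)|\le e^{-t}(1+|x|),\qquad \partial_tP_t\psi=(P_t\psi)''-x(P_t\psi)'. \tag{3}$$

The middle bound follows by comparing $x$ with an independent standard normal starting point.

We measure how far the row $y_v=(y_{v1},\dots,y_{vN})$ is from a typical normal sample by

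$$W_v=\int_0^\infty e^tS_v(t)^2\,dt+(m_v-1)^2,$$

where

$$S_v(t)=\frac1N\sum_jP_t\psi_{vj}(y_{vj}),\qquad m_v=\frac1N\sum_jy_{vj}^2 .$$

**Lemma 3.1** *If $W_v\le10$, then $m_v\le5$ and $|S_v(0)|^3\le32W_v$. Moreover, with derivatives taken in $y_v$,*

$$|\nabla W_v|^2\le\frac CN,\qquad \nabla^2W_v\succeq-\frac CN I,\qquad \operatorname{Tr}\nabla^2W_v-y_v^T\nabla W_v\le-W_v+\frac CN .$$

**Proof:** We drop the index $v$. Clearly $m\le1+\sqrt{10}<5$. By (3), $|\partial_tS|\le1+\sqrt m<4$. Hence $|S(t)|\ge|S(0)|/2$ for $t\le|S(0)|/8$, which gives $W\ge|S(0)|^3/32$.

In the Hilbert space $L^2(e^tdt)$ we have $\|S\|\le\sqrt{10}$ and $\|\partial_jS\|,\|\partial_j^2S\|\le1/N$. The gradient bound follows from

$$\partial_jW=2\langle S,\partial_jS\rangle+4(m-1)y_j/N .$$

The Hessian is a sum of two matrices. The first has entries $2\langle\partial_iS,\partial_jS\rangle+8y_iy_j/N^2$. It is positive semidefinite and has trace at most $42/N$. The second is diagonal, with entries $2\langle S,\partial_j^2S\rangle+4(m-1)/N\ge-C/N$. This gives the Hessian bound. By (3) it also gives

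$$\operatorname{Tr}\nabla^2W-y^T\nabla W\le\frac{42}N+2\langle S,\partial_tS\rangle-4(m-1)^2 .$$

Finally, integration by parts shows that $2\langle S,\partial_tS\rangle=-S(0)^2-\|S\|^2$. □

We next introduce one real variable $\beta_{vu}=-\beta_{uv}$ for each edge, and put $\beta_{vv}=0$. These variables allow a vertex to pass cost to a neighbour. The cost of $v$ is

$$\Phi_v=AW_v+\frac1N\sum_j\ln\sum_{u\in\Gamma(v)}e^{Af(y_{uj}-y_{vj})+\beta_{vu}}+\ln\sum_{u\in\Gamma(v)}e^{\beta_{vu}}. \tag{4}$$

All three terms are nonnegative, because $v\in\Gamma(v)$. We smooth the maximum cost with a logarithmic barrier:

$$F(y,\beta,c)=c-\mu\sum_v\ln s_v,\qquad s_v:=c-\Phi_v>0 .$$

Put $\pi_v=\mu/s_v$. Call $(y,\beta,c)$ *admissible* if $F\le5A$ and $c$ minimizes $F(y,\beta,\cdot)$. The second condition says that $\sum_v\pi_v=1$.

**Lemma 3.2** *The function $F$ attains its minimum at an admissible point. At every admissible point one has $c\le10A$ and*

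$$|\beta_{vu}|\le c,\qquad W_v\le\frac cA,\qquad \frac1N\sum_j\max_{u\in\Gamma(v)}f(y_{uj}-y_{vj})\le\frac{2c}A. \tag{5}$$

**Proof:** Since $s_v\le c$, we have $F\ge c-\omega\ln c\ge c/2$. So $F\le5A$ implies $c\le10A$.

Each term of (4) is less than $c$. The third term gives $\beta_{vu}\le c$, and antisymmetry gives $|\beta_{vu}|\le c$. The other two terms then give the rest of (5).

At $y=0$, $\beta=0$ we have $W_v\le2$ by (3), so $\Phi_v\le2A+2\Lambda\le4A$. Taking $c=1+\max_v\Phi_v$ gives $F\le5A$. On the set $\{F\le5A\}$ the variables $y,\beta,c$ are bounded, and so the $s_v$ are bounded away from zero. This set is therefore nonempty and compact. □

## 4 Analysis of the stationary points

**Theorem 4.1** *Suppose that, at an admissible point, the gradient of $F$ in $(y,\beta)$ vanishes and its Hessian in $(y,\beta)$ is positive semidefinite. Then $c\le C\Lambda$.*

Theorem 2.2 follows by applying this to a minimizer of $F$. Indeed $c/A\le C\eta$ there, and (1) follows from (5) and Lemma 3.1.

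Fix a point as in Theorem 4.1. By (5), Lemma 3.1 applies at every vertex. Define probability distributions on $\Gamma(v)$ by

$$\theta^j_v(u)\propto e^{Af(y_{uj}-y_{vj})+\beta_{vu}}\quad(1\le j\le N),\qquad \theta^0_v(u)\propto e^{\beta_{vu}} .$$

Let $\mathbb E_v$ denote expectation over a uniform $j\in\{1,\dots,N\}$ followed by $u\sim\theta_v^j$. Under $\mathbb E_v$ we abbreviate $D=y_{uj}-y_{vj}$. Put

$$p_{vu}=\pi_v\Big(\theta^0_v(u)+\frac1N\sum_{j=1}^N\theta^j_v(u)\Big),\qquad\text{so that}\quad\sum_up_{vu}=2\pi_v .$$

The derivative of $F$ in $\beta_{vu}$ is $p_{vu}-p_{uv}$. Hence $p$ is symmetric.

Equip $\mathbb R^V$ with the inner product $\langle z,z'\rangle=\sum_v\pi_vz_vz'_v$, and define

$$(Lz)_v=\frac1{\pi_v}\sum_up_{vu}(z_v-z_u),\qquad (Hz)_v=(Lz)_v+s_vz_v .$$

The operator $H$ is self-adjoint and positive definite, with

$$\langle z,Hz\rangle=\frac12\sum_{v,u}p_{vu}(z_u-z_v)^2+\sum_v\pi_vs_vz_v^2. \tag{6}$$

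The idea of the next lemma is as follows. A perturbation of $y$ changes the costs $\Phi_v$ to first order. The high-frequency part of this change can be cancelled cheaply by adjusting $\beta$. The low-frequency part can be made to vanish, because each low frequency imposes one constraint but supplies $N$ perturbations.

**Lemma 4.1** *There is $z\in\mathbb R^V$ with $\|z\|=1$, $\langle z,Hz\rangle\le\omega$ and*

$$A\sum_v\pi_vz_v^2\operatorname{Tr}\nabla^2W_v\ge-C\Lambda .$$

**Proof:** Move $y$ in a direction $\xi=(\xi_{vj})$, and move each $\beta_{vu}$ at rate $\zeta_u-\zeta_v$, where $\zeta\in\mathbb R^V$. Write $\delta=\xi_{uj}-\xi_{vj}$. The first derivative of $\Phi_v$ along this line is

$$\Phi_v'=\ell_v(\xi)-(L\zeta)_v,\qquad \ell_v(\xi):=A\,\xi_v^T\nabla W_v+A\,\mathbb E_v[f'(D)\delta]. \tag{7}$$

The second derivative of $\ln\sum_ue^{a_u}$ is the mean of $a''$ plus the variance of $a'$, under weights proportional to $e^{a_u}$. We bound variances by second moments and use $|f'|,f''\le1\le A$. This gives

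$$\Phi_v''\le A\,\xi_v^T\nabla^2W_v\,\xi_v+3A^2\,\mathbb E_v\delta^2+\frac2{\pi_v}\sum_up_{vu}(\zeta_u-\zeta_v)^2 .$$

Also $F''=\sum_v\pi_v\big(\Phi_v''+(\Phi_v')^2/s_v\big)$. Choose $\zeta=H^{-1}\ell(\xi)$, so that $\Phi'_v=s_v\zeta_v$. By (6),

$$0\le F''\le\sum_v\pi_v\big(A\,\xi_v^T\nabla^2W_v\,\xi_v+3A^2\,\mathbb E_v\delta^2\big)+4\langle\ell(\xi),H^{-1}\ell(\xi)\rangle. \tag{8}$$

Let $Z$ be the span of the eigenvectors of $H$ with eigenvalue at most $\omega$, and let $r=\dim Z$. The all-one vector $e$ has $\|e\|=1$ and $\langle e,He\rangle=n\mu=\omega$. Hence $r\ge1$.

Consider the directions $\xi$ whose $N$ columns all lie in $Z$. They form the Euclidean space $Z^N$, with squared norm $\sum_v\pi_v|\xi_v|^2$. On this space define the quadratic form

$$Q(\xi)=\sum_v\pi_v\big(A\,\xi_v^T\nabla^2W_v\,\xi_v+3A^2\,\mathbb E_v\delta^2\big)+\frac4\omega\|\ell(\xi)\|^2 .$$

If $\ell(\xi)\perp Z$, then $\langle\ell,H^{-1}\ell\rangle\le\|\ell\|^2/\omega$, and (8) gives $Q(\xi)\ge0$. These are $r$ linear conditions on $\xi$, so $Q$ has at most $r$ negative eigenvalues. By Lemma 3.1, every eigenvalue of $Q$ is at least $-CA/N$. Therefore

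$$\operatorname{Tr}Q\ge-rCA/N .$$

Let $z^{(j)}$ be the direction whose $j$th column is $z$ and whose other columns vanish. Computing the trace from an orthonormal basis of $Z$, we find a unit vector $z\in Z$ with

$$\sum_jQ(z^{(j)})\ge-CA/N. \tag{9}$$

Since $\langle z,Hz\rangle\le\omega$, formula (6) gives

$$\sum_v\pi_v\,\mathbb E_v(z_u-z_v)^2\le\sum_{v,u}p_{vu}(z_u-z_v)^2\le2\omega. \tag{10}$$

By (7) and the Cauchy–Schwarz inequality,

$$\sum_j\ell_v(z^{(j)})^2\le2A^2z_v^2|\nabla W_v|^2+\frac{2A^2}N\,\mathbb E_v(z_u-z_v)^2 .$$

Lemma 3.1 and (10) now yield $\sum_j\|\ell(z^{(j)})\|^2\le CA^2/N$. Consequently

$$\sum_jQ(z^{(j)})\le A\sum_v\pi_vz_v^2\operatorname{Tr}\nabla^2W_v+6A^2\omega+\frac{CA^2}{N\omega}.$$

Combining this with (9) and (2) proves the lemma. □

**Proof of Theorem 4.1:** Take $z$ from Lemma 4.1. We first bound the average of $W_v+\mathbb E_vf(D)$ under the weights $\pi_vz_v^2$, and then compare this average with $c$.

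The derivative of $F$ vanishes in the direction $\xi_{vj}=z_v^2y_{vj}$, with $\beta$ fixed. By (7),

$$\sum_v\pi_vz_v^2\,y_v^T\nabla W_v+\sum_v\pi_v\,\mathbb E_v\big[f'(D)(z_u^2y_{uj}-z_v^2y_{vj})\big]=0. \tag{11}$$

Write $d=z_u-z_v$. Since $m_v\le5$ for all $v$, we have $|y_{vj}|\le3\sqrt N$ and $f(D)\le5\sqrt N$. Using $Df'(D)\ge f(D)$ and $z_u^2\ge\frac12z_v^2-d^2$, we obtain

$$\begin{aligned}f'(D)(z_u^2y_{uj}-z_v^2y_{vj})&=z_u^2\,Df'(D)+(2z_vd+d^2)\,y_{vj}f'(D)\\&\ge\tfrac12z_v^2f(D)-8\sqrt N\,d^2-2|d|\,|z_vy_{vj}| .\end{aligned}$$

Average this using $\sum_v\pi_v\mathbb E_v$. By (10) and Cauchy–Schwarz, the last two terms contribute at most $16\omega\sqrt N+2\sqrt{10\omega}$ in absolute value. So (11) and (2) give

$$A\sum_v\pi_vz_v^2\big(y_v^T\nabla W_v+\tfrac12\mathbb E_vf(D)\big)\le C\Lambda .$$

Lemma 3.1 gives $y_v^T\nabla W_v\ge W_v+\operatorname{Tr}\nabla^2W_v-C/N$. With Lemma 4.1 we conclude that

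$$A\sum_v\pi_vz_v^2\big(W_v+\mathbb E_vf(D)\big)\le C\Lambda. \tag{12}$$

Each logarithm in (4) equals the mean of its exponents, under the corresponding distribution $\theta$, plus the entropy of $\theta$. This entropy is at most $\ln|\Gamma(v)|\le\Lambda$. Thus

$$c=s_v+\Phi_v\le s_v+A\big(W_v+\mathbb E_vf(D)\big)+\frac1{\pi_v}\sum_up_{vu}\beta_{vu}+2\Lambda .$$

Multiply by $\pi_vz_v^2$ and sum over $v$. The left side gives $c$. The first term on the right gives at most $\omega$ by (6), and the second gives at most $C\Lambda$ by (12). For the third, recall that $p$ is symmetric, $\beta$ is antisymmetric and $|\beta_{vu}|\le10A$. Hence

$$\sum_{v,u}p_{vu}z_v^2\beta_{vu}=\frac12\sum_{v,u}p_{vu}(z_v^2-z_u^2)\beta_{vu}\le5A\sqrt{2\omega}\,\Big(\sum_{v,u}p_{vu}(z_u+z_v)^2\Big)^{1/2}\le20A\sqrt\omega. \tag{13}$$

By (2), it follows that $c\le C\Lambda$. □

**Remark 4.1** The degree entered only through the entropy bound. The square in $N\ge\Lambda^2$ arises because $A^2\omega$ and $A^2/(N\omega)$ must both be small compared with $A$, while $A$ must be large compared with $\Lambda$.

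## 5 A halving algorithm

Fix a piecewise polynomial $C^3$ function $h:\mathbb R\to[0,1]$ with $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$. Let $B$ bound its first three derivatives in absolute value.

**Algorithm 1: Halving a list of labellings**

*Input:* labellings $\sigma_j^+,\sigma_j^-$ for $j=1,\dots,N$, where $N\ge\Lambda^2$.

1. Put $\alpha=(\Lambda^2/N)^{1/72}=\eta^{1/12}$ and
$$h_{vj}(x)=T_v(\sigma_j^+)\,h(x/\alpha)+T_v(\sigma_j^-)\,h(-x/\alpha).$$
2. Find $y$ satisfying (1) for the functions $\psi_{vj}=\dfrac{\alpha^3}B\big(h_{vj}-\mathbb E\,h_{vj}(g)\big)$.
3. Set $\tau_j(v)=\sigma_j^+(v)$ if $y_{vj}>0$, and $\tau_j(v)=\sigma_j^-(v)$ otherwise.

The two summands of $h_{vj}$ have disjoint supports. Hence $0\le h_{vj}\le1$, and the $\psi_{vj}$ satisfy the hypotheses of Theorem 2.2. The Appendix shows that step 2 takes time polynomial in $n$ and $N$.

**Lemma 5.1** *For every $v$, the output of Algorithm 1 satisfies*

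$$\frac1N\sum_jT_v(\tau_j)\ge\frac1{2N}\sum_j\big(T_v(\sigma_j^+)+T_v(\sigma_j^-)\big)-C\Big(\frac{\Lambda^2}N\Big)^{1/72}.$$

**Proof:** Call $j$ *steady* if $|y_{uj}-y_{vj}|\le\alpha$ for all $u\in\Gamma(v)$. Since $f(\alpha)\ge\alpha^2/3$, the second bound in (1) shows that the fraction of indices that are not steady is at most $C\eta/\alpha^2\le C\alpha$.

Let $j$ be steady. If $y_{vj}>\alpha$, then $\tau_j$ agrees with $\sigma_j^+$ on $\Gamma(v)$. If $y_{vj}<-\alpha$, it agrees there with $\sigma_j^-$. Otherwise $h_{vj}(y_{vj})=0$. In each case $T_v(\tau_j)\ge h_{vj}(y_{vj})$.

By the first bound in (1), the averages over $j$ of $h_{vj}(y_{vj})$ and of $\mathbb E\,h_{vj}(g)$ differ by at most $C\eta^{1/3}/\alpha^3=C\alpha$. It remains to note that $\mathbb E\,h(\pm g/\alpha)\ge\frac12-\alpha$. □

**Proof of Theorem 2.1:** Let $N=\lceil C_1\varepsilon^{-72}\Lambda^2\rceil$, where $C_1$ is a large constant. Let $M'$ be the least number of the form $2^iN$, $i\ge0$, that is at least $2M/\varepsilon$. Repeat the given list cyclically until it has length $M'$. This lowers each average by at most $M/M'\le\varepsilon/2$.

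Now apply Algorithm 1 until $N$ labellings remain. By Lemma 5.1 the total further loss is at most

$$\sum_{i\ge0}C\Big(\frac{\Lambda^2}{2^iN}\Big)^{1/72},$$

which is at most $\varepsilon/2$ if $C_1$ is large enough. □

## 6 Results for fractional colourings

An $(a:b)$-*colouring* assigns to each vertex $b$ colours out of $a$, so that adjacent vertices receive disjoint sets. We call $b$ its *denominator*. The least possible ratio $a/b$ is $\chi_f(G)$. Equivalently, $\chi_f(G)$ is the least $t$ for which some random independent set contains each vertex with probability at least $1/t$.

**Theorem 6.1** *For $0<\varepsilon\le\frac14$, the graph $G$ has an $(a:b)$-colouring with*

$$\frac ab\le\frac{\chi_f(G)}{1-3\varepsilon},\qquad b\le C\varepsilon^{-74}\Lambda^2 .$$

*In particular, $\chi(G)\le C\,\chi_f(G)\ln^2(\Delta+1)$.*

**Proof:** Let $t=\chi_f(G)$ and $m=\lceil t/\varepsilon^2\rceil$. After random deletions, we may assume that the random independent set contains each vertex with probability exactly $1/t$. Take independent copies $I_1,\dots,I_m$, and label $v$ by $\sigma(v)=\{i:v\in I_i\}$. Use the tests

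$$T_v(\sigma)=\min\Big\{1,\ \frac tm\Big|\sigma(v)\setminus\bigcup_{uv\in E}\sigma(u)\Big|\Big\}.$$

The variable $\frac tm|\sigma(v)|$ has mean $1$ and variance at most $t/m\le\varepsilon^2$. Hence $\mathbb E\,T_v(\sigma)\ge1-\varepsilon$. By the law of large numbers, some finite list of labellings has all averages at least $1-2\varepsilon$. Theorem 2.1 then gives $\tau_1,\dots,\tau_N$ with all averages at least $1-3\varepsilon$.

Give $v$ the colour $(j,i)$ whenever $i$ belongs to $\tau_j(v)$ but not to $\tau_j(u)$ for any neighbour $u$. Adjacent vertices share no colour. There are $a=Nm$ colours, and each vertex receives at least $b=\lceil(1-3\varepsilon)Nm/t\rceil$ of them. Finally, $b\le2N/\varepsilon^2+1$.

For $\varepsilon=\frac14$ we get $\chi(G)\le a\le Ct\Lambda^2$. □

## 7 Colouring κ-colourable graphs of bounded degree

Given unit vectors $x_v$, the Frieze–Jerrum rounding [9] draws independent standard normal vectors $r_1,\dots,r_k$ and gives $v$ the colour $\arg\max_ir_i^Tx_v$. In the notation of [5], an edge whose vectors have inner product $\rho$ is then monochromatic with probability $kI(\rho)$. We need the following estimate, valid for fixed $\rho\in(-1,0)$ as $k\to\infty$ [5, Theorem 9.1]:

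$$I(\rho)=O\big((\ln k)^{-\rho/(1+\rho)}\,k^{-2/(1+\rho)}\big). \tag{14}$$

The quantity $I(\rho)$ is a normal orthant probability in which the variances are fixed and all covariances are nondecreasing in $\rho$ [5, (25)]. By Slepian's inequality [21], it is nondecreasing in $\rho$.

**Theorem 7.1** *Fix a real number $\kappa>2$. A vector κ-colourable graph of maximum degree $\Delta\ge2$ can be properly coloured with*

$$O\big(\Delta^{1-2/\kappa}\log^{2+1/\kappa}\Delta\big)$$

*colours, in expected time polynomial in $n$. The implied constant depends only on κ. In particular, this applies if $\vartheta(\bar G)\le\kappa$ or $\chi(G)\le\kappa$.*

**Proof:** Find a vector κ-colouring by semidefinite programming. As in [13], the error in solving the program can be made negligible. Apply (14) with $\rho=-1/(\kappa-1)$. The rounding makes each edge monochromatic with probability

$$O\big((\ln k)^{1/(\kappa-2)}\,k^{-\kappa/(\kappa-2)}\big).$$

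This is at most $1/(4\Delta)$ for $k=\lceil C_\kappa\Delta^{1-2/\kappa}\Lambda^{1/\kappa}\rceil$, if $C_\kappa$ is large enough.

Let $T_v=1$ if no edge at $v$ is monochromatic, and $T_v=0$ otherwise. Then $\mathbb E\,T_v\ge\frac34$. Perform $M=\lceil16\ln n\rceil$ independent roundings. By Hoeffding's inequality, with probability at least $1-ne^{-M/8}\ge1-1/n$ every vertex passes its test in at least half of them. Repeat until this happens.

Theorem 2.1 with $\varepsilon=\frac14$ now produces $N=O(\Lambda^2)$ maps $\tau_j:V\to\{1,\dots,k\}$ such that every $v$ passes its test in some $\tau_{j(v)}$. Give $v$ the colour $(j(v),\tau_{j(v)}(v))$. If two neighbours received the same colour, both would fail their tests in the same $\tau_j$. So the colouring is proper, and it uses at most $kN$ colours. □

**Remark 7.1** Theorem 7.1 improves on [11, 13] whenever $\log^2\Delta=o(\log n)$. By [8], its power of $\Delta$ is optimal for vector κ-colourable graphs, for each integer $\kappa\ge3$.

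## 8 Lower bounds

Our examples are sparse lattice versions of the Borsuk graphs of Erdős and Hajnal [7].

**Theorem 8.1** *For integers $k\ge9$ and $2\le q\le k$, there is a graph with $\chi_f\le2+2/k$ and maximum degree at most $\exp(C\sqrt{k\ln q})$ that has no $(a:b)$-colouring with $a\le k$ and $a/b\le q$.*

Put $\alpha=\sqrt{(\ln q)/k}\le\frac12$ and $\lambda=\exp(-18\sqrt{k\ln q})$. Let $K$ be the product distribution on $\{-1,0,1\}^k$ whose factors are $K_1(0)=1-\alpha$ and $K_1(\pm1)=\alpha/2$.

The next lemma is a variant of reverse hypercontractivity [18]. We prove it with Marton's coupling [16].

**Lemma 8.1** *Consider a product distribution on the vertices of a unit cube of $\mathbb Z^k$. Let $\nu$ and $\nu'$ be obtained by conditioning it on two events, each of probability at least $1/q$. Then*

$$\sum_{x,x'}K(x-x')\sqrt{\nu(x)\nu'(x')}\ge\lambda .$$

**Proof:** Couple $x\sim\nu$ and $x'\sim\nu'$ one coordinate at a time. At step $i$, let $p$ and $p'$ be the laws of $x_i$ and $x_i'$ given their respective earlier coordinates, and use their maximal coupling $\gamma$. By Jensen's inequality, the sum in the lemma is at least $\exp(-\sum_i\mathbb E\,J_i)$, where

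$$J_i=\sum_{t,t'}\gamma(t,t')\ln\frac{\gamma(t,t')}{K_1(t-t')\sqrt{p(t)p'(t')}} .$$

Since $\gamma(t,t)=\min\{p(t),p'(t)\}$, the diagonal terms contribute at most $-\ln(1-\alpha)\le2\alpha$.

There is at most one nonzero off-diagonal term. It has mass $d=p(t)-p'(t)=p'(t')-p(t')$, and it contributes at most $2d^2/(\alpha\sqrt{p(t)p'(t')})$. On the other hand,

$$\|\sqrt p-\sqrt{p'}\|^2\ge\frac{d^2}{4p(t)}+\frac{d^2}{4p'(t')}\ge\frac{d^2}{2\sqrt{p(t)p'(t')}} .$$

Hence $J_i\le2\alpha+4\|\sqrt p-\sqrt{p'}\|^2/\alpha$.

Let $p^0$ be the $i$th factor of the product distribution. Relative entropy dominates squared Hellinger distance, so

$$\|\sqrt p-\sqrt{p'}\|^2\le2\,\mathrm{KL}(p\,\|\,p^0)+2\,\mathrm{KL}(p'\,\|\,p^0).$$

By the chain rule, the expectations of the right side sum over $i$ to at most $4\ln q$. Therefore $\sum_i\mathbb E\,J_i\le2\alpha k+16(\ln q)/\alpha=18\sqrt{k\ln q}$. □

**Proof of Theorem 8.1:** Let $R=k^2$. We first replace $K$ by a small sample, as in [1]. Draw

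$$s=\big\lceil4\lambda^{-2}\ln\big(5(2R+3)^k\big)\big\rceil\le\exp\big(C\sqrt{k\ln q}\big)$$

vectors $w_1,\dots,w_s$ independently from $K$. For each character of $(\mathbb Z/(2R+3)\mathbb Z)^k$, the sample mean differs from the true mean by $\lambda$ or more with probability at most $4e^{-s\lambda^2/4}$. So we can fix a sample for which all these differences are less than $\lambda$. By Parseval's identity, for all functions $\varphi,\varphi'$ of unit $\ell_2$-norm supported on $[-R,R]^k\cap\mathbb Z^k$,

$$\Big|\sum_{x,x'}K(x-x')\varphi(x)\varphi'(x')-\frac1s\sum_{l=1}^s\sum_x\varphi(x)\varphi'(x-w_l)\Big|<\lambda. \tag{15}$$

The vertices of our graph are the points $x\in\mathbb Z^k$ with $\|x\|_\infty=R$. Two of them are adjacent if their sum is one of the $w_l$. There are no loops, and all degrees are at most $s$.

To bound $\chi_f$, choose $r$ uniformly from $[-1,1]^k$. The set $\{x:r^Tx>k/2\}$ is independent, because $r^Tw_l\le k$. Each vertex has a coordinate $\pm R$, so $\Pr(|r^Tx|\le k/2)\le k/(2R)$. By symmetry, each vertex lies in the set with probability at least $\frac12(1-\frac1{2k})$. Hence $\chi_f\le2+2/k$.

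Suppose that there is an $(a:b)$-colouring with $a\le k$ and $a/b\le q$. For $z$ on the boundary of $[-R,R]^k$, round each coordinate independently to a neighbouring integer, preserving its mean. This gives a random vertex $X(z)$, and $X(-z)$ has the law of $-X(z)$.

Let $P_i(z)$ be the probability that $X(z)$ carries colour $i$. These $a$ functions are continuous and sum to $b$. By the Borsuk–Ulam theorem, some $z$ satisfies $P_i(z)=P_i(-z)$ for all $i$. For some colour $i$, the common value is at least $b/a\ge1/q$.

Let $\nu$ be the law of $X(z)$ given that $X(z)$ carries $i$. Let $\nu'$ be its law given that $-X(z)$ carries $i$. Apply Lemma 8.1, and apply (15) with $\varphi=\sqrt\nu$ and $\varphi'=\sqrt{\nu'}$. We obtain $x$ and $l$ with $\nu(x)\nu'(x-w_l)>0$. The adjacent vertices $x$ and $w_l-x$ then both carry colour $i$, a contradiction. □

**Corollary 8.1** *There is $c_0>0$ such that, for all large $\Delta$, there are graphs $G_1,G_2$ of maximum degree at most $\Delta$ and with $\chi_f\le2+o(1)$ for which:*

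1. *$\chi(G_1)\ge c_0\ln^2\Delta/\ln\ln\Delta$;*
2. *every $(a:b)$-colouring of $G_2$ with $a/b\le3$ has $b\ge c_0\ln^2\Delta$.*

*Consequently, for each fixed $\varepsilon\le\frac1{10}$, the order $\Lambda^2$ is optimal both for $N$ in Theorem 2.1 and for $b$ in Theorem 6.1.*

**Proof:** Apply Theorem 8.1 with $q=k$ for $G_1$ and with $q=3$ for $G_2$, taking $k$ as large as the degree bound allows.

If $\varepsilon\le\frac1{10}$ and $\Delta$ is large, the proof of Theorem 6.1 gives an $(a:b)$-colouring of $G_2$ with $a/b\le3$ and $b\le2N/\varepsilon^2+1$. This proves the last assertion. □

## 9 Conclusions

The factor $\log n$ in the passage from MAX-$k$-CUT roundings to proper colourings can be replaced by $O(\log^2\Delta)$, in polynomial time. The exponent $1-2/\kappa$ is therefore attainable on bounded degree graphs of any size.

The largest value of $\chi/\chi_f$ at maximum degree $\Delta$ lies between constant multiples of $\log^2\Delta/\log\log\Delta$ and $\log^2\Delta$. We do not know where in this range the true order lies. We have also not determined the best dependence on $\varepsilon$ in Theorem 2.1, or the best power of $\log\Delta$ in Theorem 7.1.

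## Appendix: Running time

We show that a point satisfying (1) can be found in polynomial time for the functions of Algorithm 1. Below, "poly" denotes a fixed polynomial in $n$ and $N$. Note that $A$ and $1/\mu$ are at most poly. All tolerances are inverse polynomial, so finite precision and numerical integration suffice.

**The descent.** At an admissible point, Lemma 3.2 gives $\mu\le s_v\le10A$ and $\pi_v\ge\mu/(10A)$. It also bounds all entries of $y$ and $\beta$ by poly. By (3) and (4), the first three derivatives of each $\Phi_v$ are at most poly near such a point. Hence, with $c$ fixed, there is a ball of radius $1/\mathrm{poly}$ on which $s_v\ge\mu/2$ and the first three derivatives of $F$ are at most poly.

Fix a tolerance $\gamma=1/\mathrm{poly}$. Start at $y=0$, $\beta=0$, and repeat the following.

1. Minimize $F$ over $c$.
2. If the gradient in $(y,\beta)$ has norm greater than $\gamma$, take a step against it.
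3. Otherwise, if the Hessian has an eigenvalue less than $-\gamma$, take a step along a corresponding eigenvector, with the sign that makes the first-order term nonpositive.
4. Otherwise stop.

By Taylor's theorem, a step of suitable length $1/\mathrm{poly}$ decreases $F$ by at least $1/\mathrm{poly}$. Since $0\le F\le5A$, the procedure stops at an admissible point after polynomially many steps.

**The final point.** We check that the proof of Theorem 4.1 still applies there. We now have $|p_{vu}-p_{uv}|\le\gamma$. Define $L$ and $H$ using $\frac12(p_{vu}+p_{uv})$ in place of $p_{vu}$. Then $H$ is self-adjoint, $H\succeq\mu I$, and (6) holds exactly.

Apart from this, the hypotheses of Theorem 4.1 were used only in (7), (8), (11) and (13). Since $\pi_v\ge1/\mathrm{poly}$, unit vectors $z$ and $\xi$ have entries at most poly. So do $\ell(\xi)$ and $\zeta=H^{-1}\ell(\xi)$. Each of the four relations therefore holds up to an additive error $\gamma\cdot\mathrm{poly}$.

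In particular, all but at most $r$ eigenvalues of $Q$ are at least $-\gamma\cdot\mathrm{poly}$. Thus (9) also holds up to such an error. For small enough $\gamma=1/\mathrm{poly}$, the bound on $c$ increases by at most $1$. Hence $c\le C\Lambda$, and (1) follows as before.
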